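# Iteration lower bounds for matrix scaling: subquadratic memory and the largest-gap algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linial, Samorodnitsky and Wigderson scale an $n\times n$ matrix to error $2^{-k}$ in $O(n^5(k+\log n))$ iterations. We study how far this count can be reduced. For $k\le n^{1/5}$, every randomized scheme with $O(n^2/k^8)$ bits of memory (with a small constant) must read the matrix $\Omega(k/\log n)$ times, even for doubly stochastic scaling of a $0,1$ matrix. Thus memory $n^{2-\alpha}$ forces polynomially many passes at high accuracy. For $k\ge 2\log n$ and exact arithmetic, we also show that their algorithm takes $\Theta(n^4k)$ iterations in the worst case, and that the $O(n^3k)$ bound for the variant of Dadush and Ramachandran is tight.

## 1 Introduction

### 1.1 Iterative schemes

**Background:** A *scaling* of a nonnegative $n\times n$ matrix $A$ is a matrix $XAY$ with $X,Y$ positive diagonal. It is an *$\epsilon$-scaling* if its row sums are 1 and its column sums satisfy $\sum_j(c_j-1)^2\le\epsilon$. We call $A$ *exactly scalable* if $\epsilon=0$ is attainable. In that case scaling computes the *capacity*

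$$cap(A)=\inf_{y>0}\frac{\prod_i (Ay)_i}{\prod_j y_j},$$

which is within a factor $e^n$ of the permanent.

Linial, Samorodnitsky and Wigderson [12] gave the first strongly polynomial scaling algorithm. Like Sinkhorn's procedure, it needs to remember only the current scaling factors, and it reads the matrix a bounded number of times per iteration. With perfect matchings in mind, they asked whether some other scheme could finish in polylogarithmically many iterations. We consider the same question for scaling to high accuracy.

The fast algorithms of [1, 5] pay for the logarithm of the range of the scaling factors, which can be linear in $n$ for a $0,1$ matrix. There are lower bounds for Sinkhorn's procedure itself [10], and for the number of entries that must be queried [8].

Lower bounds on the number of passes of an *arbitrary* scheme are inherited from matching, and they are at most logarithmic. They are $\Omega(\log n/\log\log n)$ passes for nearly linear memory [9], and about $\sqrt{\log n}$ passes for memory $n^{2-\alpha}$ [4]. See [13] for approximate matchings. Polynomial bounds are known for other graph problems, including minimum cut with exponentially large capacities [2] and core decomposition [3].

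**Our results:** We allow a scheme to be randomized and to compute without limit. Only its memory and its number of passes over the rows of the matrix are counted. Logarithms are to base 2.

**Theorem 1.1:** *There is a constant $\beta>0$ such that the following holds for all large $n$ and all $\beta^{-1}\log n\le k\le n^{1/5}$. A scheme with at most $\beta n^2/k^8$ bits of memory needs at least $\beta k/\log n$ passes for each of the following tasks on exactly scalable $n\times n$ matrices with entries $0,1$:*

1. *finding a $2^{-k}$-scaling, or merely one prescribed entry of some $2^{-k}$-scaling to within a factor $2^{\beta k}$;*
2. *computing the capacity with relative error $2^{-k}$.*

Taking $k=\lfloor(\beta n^\alpha)^{1/8}\rfloor$ gives a bound for a question with a short answer.

**Corollary 1.2:** *Fix $0<\alpha\le1$. With $n^{2-\alpha}$ bits of memory, estimating one entry of the doubly stochastic scaling of a $0,1$ matrix to within a factor 2 takes $\Omega(n^{\alpha/8}/\log n)$ passes.*

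The proof makes the scaling factors evaluate a monotone circuit. Flows that decrease geometrically from level to level keep later gates from disturbing earlier ones. This idea comes from the work of Goldschlager, Shaw and Staples on maximum flow [7]. Assadi, Chen and Khanna [2], whose work is the closest to ours, combined such capacities with a form of pointer chasing.

Our difficulty is that the doubly stochastic problem has no capacities, and its entries and marginals are all 0 or 1. We replace a capacity by a long path, whose flow is almost insensitive to the factors at its ends. We replace a small entry by a block whose scaling factors vary exponentially.

Theorem 1.1 gives nothing at the accuracy $1/n$ that suffices to detect a perfect matching, and it does not restrict algorithms with quadratic memory. Bipartite matching is now known to be in $NC$ by other methods; see [11].

### 1.2 Scaling one set of columns at a time

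**Background:** The algorithm **RCS** of [12] sorts the column errors, finds the largest gap between consecutive errors, and multiplies the columns below the gap by a common factor. The bound proved there is $O(n^5\log(n/\epsilon))$ iterations. Dadush and Ramachandran [6] take a longer step, which moves a total mass of up to half the gap, and obtain $O(n^3\log(n/\epsilon))$. We know of no earlier lower bound for either algorithm.

**Our results:** These statements concern exact arithmetic. The rounding steps of [6, 12] are omitted, and the permitted steps are defined in Section 5.1.

**Theorem 1.3:** *For large $n$ and $\epsilon\le n^{-2}$, the worst-case number of iterations of **RCS** is $\Theta(n^4\log(1/\epsilon))$. Every algorithm that scales the columns below some gap, moving a mass of at most half that gap, needs $\Omega(n^3\log(1/\epsilon))$ iterations. Both lower bounds hold for a $0,1$ matrix and unit marginals.*

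A better choice of sets cannot reduce the exponent 3.

**Theorem 1.4:** *Let $n\ge256$ be divisible by 4, and let $\epsilon\le1/(500n)$. Suppose each iteration multiplies an arbitrary set of columns by a common factor, and stops before the Euclidean error begins to rise. Then there is an exactly scalable matrix on which reaching an $\epsilon$-scaling takes at least $n^3/512$ iterations, however the sets are chosen.*

## 2 Preliminaries

A *scheme* with memory $s$ reads the rows of $A$ in order, possibly many times. Each reading is a *pass*. The scheme may carry only $s$ bits from one row to the next. Its answer is a function of its final memory and its random bits, and must be correct with probability at least $2/3$. For $k$ up to a small multiple of $n^{1/9}$, the memory allowed in Theorem 1.1 holds $O(n)$ numbers of $O(k)$ bits each.

We use two known results.

**Proposition 2.1** ([16])**:** *A nonzero nonnegative square matrix is exactly scalable if each of its positive entries lies on a positive generalized diagonal.*

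In *pointer chasing* [14], Alice holds $f_A:[U]\to[U]$ and Bob holds $f_B:[U]\to[U]$. From a fixed $z_0$, define $z_1=f_A(z_0)$, $z_2=f_B(z_1)$, and so on alternately.

**Proposition 2.2** ([17])**:** *A randomized protocol with at most $q-1$ messages that finds the parity of $z_q$ with probability $2/3$ communicates $\Omega(U/q)-q\log U$ bits.*

We also need a version of the standard proximity argument for flows. A *line* is a row or a column.

**Lemma 2.3:** *Let $B$ be a scaling of $B'$, and let $\Delta$ be the sum, over all lines, of the absolute difference between their line sums. Then $|b_{ij}-b'_{ij}|\le\Delta/2$ for all $i,j$.*

**Proof:** Write $b_{ij}=x_ib'_{ij}y_j$. Give row $i$ the *height* $\log x_i$ and column $j$ the height $-\log y_j$. Send a flow $b_{ij}-b'_{ij}$ from row $i$ to column $j$, reversing it if it is negative. All flow runs strictly downhill, and the positive net outflows add up to $\Delta/2$.

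Given an arc with nonzero flow, consider the vertices at least as high as its starting point. The arc leaves this set and no flow enters it. Hence the arc carries at most $\Delta/2$. ∎

## 3 A matrix that evaluates a circuit

Our circuits have $g$ gates, arranged in nonempty levels $1,\dots,D$. The gates of level 1 are constants. A gate of level $\ell>1$ is the AND or the OR of a nonempty set of gates of level $\ell-1$. One gate $z$ of level $D$ is the output. Fan-in and fan-out are unrestricted.

### 3.1 The construction

Set

$$C=\lceil\log g\rceil+6,\qquad S=4CD,\qquad w_\ell=2C(\ell+6),\qquad W=w_{D+1}.$$

For a gate $v$, let $P_v=0$ if $v$ is true and $P_v=-S$ if $v$ is false.

**The network.** Take a vertex for each gate and a further vertex $o$. A *tail* of level $\ell$ is a directed path of $S$ arcs, each of cost $w_\ell$, with new internal vertices. For each gate $v$, of level $\ell$, add the following arcs.

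1. If $v$ is an OR gate, add an arc $a\to v$ of cost $w_\ell$ for each input $a$, and a tail of level $\ell$ from $v$ to $o$.
2. If $v$ is an AND gate, add an arc $v\to a$ of cost $w_\ell$ for each input $a$, and a tail of level $\ell$ from $o$ to $v$.
3. If $v$ is a constant, add an arc $o\to v$ of cost $w_1-P_v$, and a tail of level 1 from $v$ to $o$.

Finally, add the *probe*, an arc $z\to o$ of cost $W$. The network has $gS+1$ vertices and no loops or parallel arcs. All costs lie between $w_0$ and $W+S$.

**The ladder.** Let $m=W+S+1$. The *ladder* is the $m\times m$ Hessenberg matrix with 1 in the positions $j\le i+1$ and 0 elsewhere. Multiply

$$\text{row } i \text{ by } 2^{-\min(i,m-1)},\qquad \text{column } j \text{ by } 2^{\max(j,2)-2}.\tag{1}$$

Summing geometric series shows that the result is doubly stochastic. Its entries $(i,i)$ and $(i,i+1)$ are at least $1/4$, and they form a path through all $2m$ lines.

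**The matrix.** The matrix $A$ has one ladder on its diagonal for each vertex of the network. For each arc $u\to v$ of cost $w$, it has a further 1 where row $w$ of the ladder of $u$ meets column 1 of the ladder of $v$. All other entries are 0. Let $A^-$ be $A$ with the probe's entry set to 0.

The *probe value* of a scaling $XAY$ or $XA^-Y$ is $x_iy_j$, where $(i,j)$ is the position of the probe. For $A$ this is simply an entry of the scaled matrix.

### 3.2 Theorems

**Theorem 3.1:** *(Size) The matrices $A$ and $A^-$ are exactly scalable, and their order is at most $105\,g(CD)^2$.*

**Theorem 3.2:** *(Evaluation) Let $\gamma=2^{-W-CD-1}$ and $\epsilon\le2^{-48CD}$. In every $\epsilon$-scaling of $A$ or of $A^-$, the probe value is at least $\gamma$ if $z$ is true, and at most $2^{-CD}\gamma$ if $z$ is false.*

### 3.3 Proofs

**Proof: Of Theorem 3.1**

The order is $(gS+1)m\le 5gCD\cdot21CD$.

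By induction on the level, each gate can reach $o$ and be reached from $o$ without using the probe. So the network is strongly connected, with or without the probe. The digraph of a ladder is also strongly connected, since it has the arcs $i\to i+1$ and $i\to1$.

Thus $A$ and $A^-$ have strongly connected digraphs and 1's on the main diagonal. Each off-diagonal 1 lies on a directed cycle, which diagonal entries complete to a positive generalized diagonal. Proposition 2.1 applies. ∎

**Proof: Of Theorem 3.2**

In this proof $n$ is the order of $A$. Since $D\le g\le2^{C-6}$ and $C^2\le2^C$, Theorem 3.1 gives $n\le2^{4C-2}$. Hence

$$64n^3\le2^{w_0}.\tag{2}$$

Let $B$ be the given $\epsilon$-scaling, and put $\delta=2^{-W}$. As $3W\le48CD$, its column sums satisfy $\sum_j|c_j-1|\le\sqrt{n\epsilon}\le\delta$.

The *flow* $f_e$ on an arc $e$ is the corresponding entry of $B$. Write $out(v)$ and $in(v)$ for the total flows leaving and entering $v$.

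**Lemma 3.3:** *We have $\sum_v|out(v)-in(v)|\le\delta$. Moreover, there are potentials $\phi_v$, with $\phi_o=0$, such that every arc $e=(u\to v)$ of cost $w$ satisfies*

$$\tfrac12\,2^{\phi_u-\phi_v-w}\le f_e\le 2\cdot2^{\phi_u-\phi_v-w}.\tag{3}$$

*In the case of $A^-$, the probe carries no flow, but the probe value still satisfies (3).*

**Proof:** The rows of the ladder of $v$ sum to $m$ in total. Comparing this with the total of its columns gives $in(v)-out(v)=\sum_j(c_j-1)$, where $j$ ranges over those columns. This proves the first claim.

Let $B'$ be the scaling obtained by applying (1) in every ladder. In $B'$ the ladders are doubly stochastic, and an arc of cost $w$ has the entry $2^{-w}$. The entries of the arcs add up to some $\omega\le n^22^{-w_0}$. Write $b_{ij}=x_ib'_{ij}y_j$. Lemma 2.3 gives $|b_{ij}-b'_{ij}|\le\omega+\delta/2$.

On the spanning path of a ladder we have $b'_{ij}\ge1/4$, so by (2),

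$$|x_iy_j-1|\le4\omega+2\delta\le\frac1{8n},\qquad\text{and hence}\qquad|\log (x_iy_j)|\le\frac1{4n}.$$

The path has fewer than $2n$ edges. Therefore the heights $\log x_i$ and $-\log y_j$ within one ladder differ by at most $1/2$. Let $\phi_v$ be the height of column 1 in the ladder of $v$, and shift all heights so that $\phi_o=0$. Since $f_e=2^{-w}x_iy_j$, we obtain (3). ∎

Now fix a gate $v$ of level $\ell$. Put $\theta=2^{-w_\ell}$, so that $\delta\le\theta/64$. The flows along the tail of $v$ differ from each other by at most $\delta$, so each is within $\delta$ of their geometric mean. When we multiply (3) along the tail, the potentials telescope. The flow $T_v$ at the gate's end of the tail therefore satisfies

$$\tfrac12\,\theta\,2^{\pm\phi_v/S}-\delta\ \le\ T_v\ \le\ 2\theta\,2^{\pm\phi_v/S}+\delta,\tag{4}$$

with the sign $+$ if the tail leaves $v$ and $-$ if it enters $v$. The division by $S$ is what makes a tail behave like a fixed capacity.

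**Lemma 3.4:** *Every gate $v$ of level $\ell$ satisfies $|\phi_v-P_v|\le C\ell$.*

**Proof:** We use a maximum principle. By (3), a constant $v$ can be treated as an OR gate with one fictitious input $a$ of level 0, for which $\phi_a=P_a=P_v$. We repeatedly use $2g\,2^{-C}\le1/32$.

*The upper bound.* Choose a gate $v$, of level $\ell$, that maximizes $\phi_v-P_v-C\ell$, and suppose the maximum is positive. Then $\phi_v>-S$. For every input $a$ of $v$, and every gate $u$ that has $v$ as an input, maximality gives

$$\phi_a-\phi_v\le P_a-P_v-C,\qquad \phi_u-\phi_v\le P_u-P_v+C.$$

An arc that enters $v$ from level $\ell+1$ comes from an AND gate $u$, so $P_u\le P_v$. Its cost is $w_\ell+2C$, and by (3) its flow is at most $2\cdot2^{-C}\theta$. Such arcs bring in at most $\theta/32$ altogether.

If $v$ is an OR gate, then $P_a\le P_v$ for all its inputs. The input arcs also bring in at most $\theta/32$. By (4), the tail takes out at least $\theta/4-\delta$.

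If $v$ is an AND gate, some input has $P_a=P_v$. The arc $v\to a$ takes out at least $2^{C-1}\theta\ge32\theta$. The tail brings in at most $4\theta+\delta$.

In both cases $out(v)-in(v)>\delta$, contrary to Lemma 3.3.

*The lower bound.* Choose $v$ to maximize $P_v-\phi_v-C\ell$, and suppose the maximum is positive. Then $\phi_v<0$, and with $a,u$ as above,

$$\phi_v-\phi_a\le P_v-P_a-C,\qquad \phi_v-\phi_u\le P_v-P_u+C.$$

An arc from $v$ to level $\ell+1$ goes to an OR gate $u$, so $P_u\ge P_v$. Such arcs take out at most $\theta/32$. If $v=z$ there are none, and the probe takes out at most $2\cdot2^{-2C}\theta\le\theta/32$.

If $v$ is an AND gate, then $P_a\ge P_v$ for all its inputs. The arcs to the inputs take out at most $\theta/32$, while the tail brings in at least $\theta/2-\delta$.

If $v$ is an OR gate, some input has $P_a=P_v$. Its arc brings in at least $32\theta$, while the tail takes out at most $2\theta+\delta$.

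In both cases $in(v)-out(v)>\delta$, again a contradiction. ∎

By (3), the probe value is within a factor 2 of $2^{\phi_z-W}$. If $z$ is true, Lemma 3.4 shows that it is at least $2^{-CD-W-1}=\gamma$. If $z$ is false, it is at most $2^{-3CD-W+1}\le2^{-CD}\gamma$. ∎

## 4 The number of passes

In this section we prove Theorem 1.1. We first give a circuit that follows a pointer through a table of size $N^2$ with only $O(N\log N)$ gates. The table is stored in the wires.

**Lemma 4.1:** *Let $N=2^b\ge2$ and $U=N^2$. For any $f_A,f_B$, the parity of $z_q$ is computed by a circuit with $D=4q+1$ levels and $N\le g\le20qbN$ gates. The gates do not depend on $f_A,f_B$. In the matrices $A$ and $A^-$ of this circuit, $f_A$ and $f_B$ affect two fixed disjoint sets of rows.*

**Proof:** Regard a pointer as a pair $(\xi,\eta)$ of $b$-bit strings. A *literal* is one of its $2b$ bits or the negation of one. Level $4t+1$ holds the $4b$ literals of $z_t$, which are constants for $t=0$. Let $f$ be the function to be applied next. The following four levels are:

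1. AND gates $X_\xi$ and $Y_\eta$, which test the two halves of $z_t$. We also include a false gate, the AND of a literal and its negation.
2. For each literal $\lambda$ and each $\eta$, a gate $R_{\lambda,\eta}$. It is the OR of the false gate and all $X_\xi$ for which $f(\xi,\eta)$ satisfies $\lambda$. We also include a copy $Y'_\eta$ of each $Y_\eta$.
3. The gates $R_{\lambda,\eta}\wedge Y'_\eta$.
4. For each $\lambda$, the OR of these gates over $\eta$.

The last gate is true exactly when $f(z_t)$ satisfies $\lambda$. Each step uses at most $16bN$ gates. The output is the literal for the last bit of $z_q$.

Only the wires from $X_\xi$ to $R_{\lambda,\eta}$ depend on $f$. They become arcs leaving $X_\xi$, so their entries lie in the rows of the ladder of $X_\xi$. Different steps use different ladders. ∎

**Proof: Of Theorem 1.1, part 1**

Let $q=\lfloor k/(500\log n)\rfloor$, which is large when $\beta$ is small. Let $N$ be the largest power of two not exceeding $n/k^3$, so that $N\ge n^{2/5}/2$. For the circuit of Lemma 4.1,

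$$g\le\frac{kN}{25}\le n,\qquad \tfrac25\log n\le C\le2\log n,\qquad \frac{k}{625}\le CD\le\frac k{50}.$$

By Theorem 3.1, its matrix has order at most $k^3N\le n$. Pad it with an identity block to order $n$. Then reorder the rows, in a fixed way, so that those affected by $f_A$ precede those affected by $f_B$.

A $2^{-k}$-scaling of the padded matrix restricts to one of $A$, and $k\ge48CD$. By Theorem 3.2, an estimate of the probe's entry to within $2^{\beta k}$ determines the parity of $z_q$, provided that $2\beta<1/625$.

Suppose a scheme finds such an estimate with memory $s$ and at most $(q-1)/2$ passes. Alice simulates it on her part of the rows, Bob on his, and each sends the memory to the other. This uses at most $q-1$ messages and $qs$ bits. Proposition 2.2 gives

$$s\ \ge\ \Omega(N^2/q^2)-2\log N\ =\ \Omega(n^2/k^8),$$

where the last step uses $k\le n^{1/5}$. The claim follows for small enough $\beta$. ∎

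### 4.1 The capacity

**Proof: Of Theorem 1.1, part 2**

We use the same matrices. Padding and reordering do not change the capacity. If $XAY$ is doubly stochastic, the weighted arithmetic-geometric mean inequality shows that the diagonal of $Y$ attains the infimum defining $cap(A)$.

Suppose $z$ is true, and evaluate the expression for $cap(A^-)$ at the optimal vector for $A$. Only the factor belonging to the probe's row changes. It is multiplied by one minus the probe value, so Theorem 3.2 gives

$$cap(A^-)\le(1-\gamma)\,cap(A).$$

If $z$ is false, evaluate the expression for $cap(A)$ at the optimal vector for $A^-$. Since $CD\ge6$, this gives

$$cap(A)\le(1+\gamma/64)\,cap(A^-).$$

Now $2^{-k}\le\gamma/8$. Given both capacities with relative error $2^{-k}$, the estimated ratio $cap(A^-)/cap(A)$ is below $1-\gamma/2$ in the first case and above it in the second.

Run a constant number of copies of the scheme on each matrix simultaneously, and take medians. This finds the parity of $z_q$ with probability $2/3$, with the same number of passes and memory $O(s)$. The argument of part 1 completes the proof. ∎

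## 5 Scaling one set of columns at a time

### 5.1 The algorithms

All matrices in this section are row-normalized. Let $d_j$ be the $j$-th column sum minus its target, and let $E=\sum_jd_j^2$. As in [12], the targets add up to $n$.

A *step* multiplies a set $L$ of columns by $e^t$, where $t\ge0$, and renormalizes the rows. Entries in $L$ can only increase, and the others can only decrease. The *mass* $\mu$ of the step is the increase in $\sum_{j\in L}d_j$.

* In a *$\kappa$-step*, where $0<\kappa\le1/2$, the set $L$ consists of the columns below some gap $G>0$ between consecutive sorted errors, and $\mu\le\kappa G$.
* In a *descent step*, $L$ is arbitrary, and $E$ is nonincreasing as the factor grows from 1 to $e^t$.

Every $\kappa$-step is a descent step, because the errors in $L$ never overtake the others. The algorithm of [6] makes $\frac12$-steps at the largest gap. **RCS** also uses the largest gap, but stops as soon as some entry has changed by $G/(8n)$.

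The examples below rest on the familiar slowness of averaging along a path; compare [15].

### 5.2 Theorems

**Theorem 5.1:** *(Upper bound) On every almost $(r,c)$-scalable input, **RCS** reaches $E\le\epsilon$ in $O(n^4\log(n/\epsilon))$ iterations.*

**Theorem 5.2:** *(Lower bound) Let $n\ge4$, and let $A$ have 1's in the positions $(j,j)$ and $(j,j+1)$ and 0's elsewhere. Any sequence of $\kappa$-steps from the row-normalized $A$ to an $\epsilon$-scaling has length at least*

$$\frac{n^3}{2^{14}\kappa}\left(\frac18\log\frac1{n\epsilon}-1\right).$$

*On this matrix, **RCS** makes $\kappa$-steps with $\kappa=1/(8n)$.*

Together these imply Theorem 1.3.

### 5.3 Proofs

**Proof: Of Theorem 5.1**

We apply the accounting of [6] to the original step, which exists by [12, Theorem 4.1]. Let $M$ be the midpoint of the gap. Each $d_j$ moves towards $M$ by some $\Delta_j\le G/8$, and $\sum_j\Delta_j=2\mu\ge G/(4n)$. Since $\sum_jd_j=0$ throughout, $E$ decreases by

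$$\sum_j\Delta_j\bigl(2|d_j-M|-\Delta_j\bigr)\ \ge\ \frac{7G}{8}\cdot\frac{G}{4n}\ \ge\ \frac{G^2}{5n}.$$

Every $|d_j|$ is at most $nG$, so $E\le n^3G^2$. Thus each iteration multiplies $E$ by at most $1-1/(5n^4)$. Initially $E\le4n^2$. ∎

**Proof: Of Theorem 5.2**

Let $F_j$ be the current entry $(j,j+1)$, with $F_0=F_n=0$. Then $d_j=F_{j-1}-F_j$. Initially $F_j=1/2$ for $0<j<n$, so $d$ is nondecreasing.

While $d$ is nondecreasing, $L$ is a prefix $\{1,\dots,j\}$ and only row $j$ changes. The step lowers $F_j$ by $\mu$, which moves $d_j$ and $d_{j+1}$ towards each other by $\mu\le G/2$ each. So $d$ stays nondecreasing, and $F$ stays concave. For **RCS**, $\mu=G/(8n)$.

Divide the run into phases. A phase that starts with $\max F=h$ ends when $\max F\le h/8$ for the first time. Let $J$ be the set of integers in $[n/4,3n/4]$, so that $|J|\ge n/4$.

By concavity, $F_j\ge h/4$ for $j\in J$ at the start of the phase. The steps of a complete phase at indices in $J$ therefore satisfy

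$$\sum\mu\ge nh/32.\tag{5}$$

Put $\tau=4h/n$. Throughout the phase, concavity gives, for $j\in J$,

$$-\tau\le-\frac hj\le d_j\le d_{j+1}\le\frac h{n-j}\le\tau.$$

Let $\psi(x)=x^2$ for $|x|\le\tau$, and $\psi(x)=2\tau|x|-\tau^2$ otherwise. Set $\Psi=\sum_j\psi(d_j)$. At the start of the phase, $\Psi\le2\tau\sum_j|d_j|=16h^2/n$.

Since $\psi$ is convex, no step increases $\Psi$. A step at an index in $J$ decreases it by $2\mu(G-\mu)\ge\mu^2/\kappa$. For these steps,

$$\sum\mu^2\le16\kappa h^2/n.\tag{6}$$

By (5), (6) and the Cauchy–Schwarz inequality, a complete phase has at least $n^3/(2^{14}\kappa)$ steps.

One step at most halves $\max F$, because by concavity $F_j$ has an unchanged neighbour of size at least $F_j/2$. A run with exactly $R$ complete phases therefore ends with $\max F\ge16^{-(R+1)}$. On the other hand, an $\epsilon$-scaling has $\max F\le\sum_j|d_j|\le\sqrt{n\epsilon}$. Hence $R+1\ge\frac18\log\frac1{n\epsilon}$. ∎

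**Proof: Of Theorem 1.4**

Indices are taken modulo $n$. Row $i$ has the entry $p_i$ in column $i$, the entry $1-p_i$ in column $i+1$, and 0's elsewhere. Thus $d_i=p_i-p_{i-1}$.

Initially $p_i=\frac12+\frac{a_i}{2n}$, where $a_0,\dots,a_n$ moves in unit steps from 0 up to $n/4$, down to $-n/4$, and back to 0. The matrix is exactly scalable by Proposition 2.1, and $E=1/(4n)$.

Put $u_i=\ln\frac{p_i}{1-p_i}$. A step adds $t\sigma_i$ to $u_i$, where $\sigma_i=1_L(i)-1_L(i+1)$. So $\sum_iu_i=0$ at all times, and $1/2$ lies between the smallest and the largest $p_i$. Consequently, throughout any sequence of descent steps,

$$|p_i-\tfrac12|\ \le\ \tfrac12\sum_j|d_j|\ \le\ \tfrac12\sqrt{nE}\ \le\ \tfrac14.\tag{7}$$

Consider a nontrivial step, and let $\nu\ge2$ be the number of nonzero $\sigma_i$. Differentiating in $t$ gives $\dot p_i=\sigma_ip_i(1-p_i)$ and

$$\ddot E=2\sum_i(\dot p_i-\dot p_{i-1})^2+2\sum_i\ddot p_i\,(d_i-d_{i+1}).$$

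Since $\sigma_{i-1}\sigma_i\le0$, the first term is at least $4\sum_i\dot p_i^2\ge9\nu/64$. By (7), $|\ddot p_i|\le|\sigma_i|/8$. Also $|d_i-d_{i+1}|\le2\sqrt E\le1/16$. The second term is therefore at most $\nu/64$ in absolute value, and $\ddot E\ge1/4$.

As $\dot E\le0$ at the end of the step, the step decreases $E$ by at least $t^2/8$. Summing over the run gives $\sum t^2\le2/n$.

Finally, let $\Phi=\sum_{i=1}^{n/2}u_i$. The $\sigma_i$ telescope, so a step changes $\Phi$ by at most $t$. Initially $u_i\ge2a_i/n$ for these indices, so $\Phi\ge n/8$. At the end, (7) gives $|u_i|\le\frac{16}3|p_i-\frac12|\le\frac83\sqrt{n\epsilon}$, and so $\Phi\le n/16$.

Hence $\sum t\ge n/16$. By the Cauchy–Schwarz inequality, the number of steps is at least $(n/16)^2/(2/n)=n^3/512$. ∎

## 6 Conclusions

For algorithms that scale the columns below a gap without overshooting it, the optimal number of iterations is $\Theta(n^3\log(1/\epsilon))$ when $\epsilon\le n^{-2}$. Improving the exponent requires either several different factors in one iteration, or steps that pass a minimum of the Euclidean error.

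For arbitrary schemes with memory $n^{2-\alpha}$, polylogarithmically many passes cannot give high accuracy. We have no matching upper bound, and we do not expect the exponent 8 in Theorem 1.1 to be optimal. Our construction spends $\Theta(\log n)$ bits of accuracy on each level of the circuit. It therefore leaves open whether polynomially many passes are needed at inverse polynomial accuracy, which is the accuracy used in approximating the permanent.
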